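# Exact regularization and convergence for stochastic differential variational inequalities with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic differential variational inequality (SDVI) couples a differential equation to the expected solution of a random variational inequality. When the leading operator is only a $P_0$-function, one usually regularizes it and lets the regularization vanish. We show that no limit is needed if the inequality contains an independent additive noise with a density. The noise can be replaced by a random strictly monotone map, and a bounded signed weight then restores the law of the solution exactly. One map and one weight serve all continuous $P_0$-functions. Under Lipschitz, growth and integrability conditions on the data, the SDVI therefore has the same trajectories as an SDVI with a $P$-function.

Suppose that the noise has independent coordinates with bounded densities $\rho_i$ vanishing at infinity. On a box with side lengths $\ell_i$, the map can then be given any modulus $\varepsilon$ of strong monotonicity, and the infimum of the size of the weight is exactly $\prod_i(1+2\varepsilon\ell_i\|\rho_i\|_\infty)$. For such noise, every Lipschitz SDVI over a compact convex set with almost surely unique scenario solutions has a strongly monotone reformulation. The sample average approximation of the reformulation satisfies an exponential error bound. If also $\rho_i(z)=O(z^{-2})$, time stepping reaches accuracy $\delta$ at any fixed confidence with $O(\delta^{-2}\log(1/\delta))$ projections.

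**Mathematics Subject Classification (2020).** 90C33, 90C15, 65K15

**Keywords.** Stochastic differential variational inequality, $P_0$-function, exact regularization, strong monotonicity, convergence

## 1. Introduction

Differential variational inequalities, whose general theory is due to Pang and Stewart [13], describe dynamics driven by an equilibrium that depends on the current state. If the equilibrium has random data and the state responds to its mean, one obtains a stochastic differential variational inequality (for short, SDVI). The theory of these systems works well for strongly monotone operators. For degenerate operators the equilibrium may jump with the state, and the sampled problem is a differential inclusion. Regularization removes the jumps but changes the trajectory. This paper shows that additive noise allows the jumps to be removed with no change in the trajectory.

Let $Q=[0,T]\times\mathbb R^n$, and let $K\subseteq\mathbb R^m$ be nonempty, closed and convex. For $S:K\to\mathbb R^m$, write $\mathbf{SOL}(K,S)$ for the set of $y\in K$ with $(y'-y)^TS(y)\ge0$ for all $y'\in K$. Let $\xi=(\eta,\zeta)$, where $\eta$ is a random vector and $\zeta$ is a random vector in $\mathbb R^m$ independent of $\eta$. We study

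$$
\begin{cases}
\dot x(t)=f(t,x(t))+\mathbb E\big(B(t,x(t),\eta)\,y(t,\xi)\big),\\
y(t,\xi)\in\mathbf{SOL}\big(K,\ G(t,x(t),\eta)+F(\eta,\cdot)+\zeta\big),\\
x(0)=x_0,\quad t\in[0,T].
\end{cases}\tag{1.1}
$$

This is the model of Guan, Nguyen and Peng [10], with an additive part $\zeta$ of the randomness singled out. The closest earlier results fall into three groups.

(i) In [10], convergence of sample average and time-stepping approximations is studied for uniform $P$-functions under a contraction condition. Chen and Shen [5] obtain well-posedness and exponential convergence when the scenario solution is almost surely unique and the expected vector field is locally Lipschitz. Chen, Guo and Lee [3] prove first-order error bounds for linear two-stage systems with positive definite matrices.

(ii) For $P_0$-functions, [10] considers weak solutions and leaves convergence to the regularization method of Chen and Wang [6] and Luo, Wang and Zhao [11]. In that method the regularization parameter tends to zero, so the conditioning it provides is lost in the limit. Chen, Guo and Wang [4] treat weak solutions and their approximation when the scenario problems are convex programs with several minimizers.

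(iii) Regularization with a small fixed parameter is exact for linear programs [12], and for convex programs whose selection problem has a Lagrange multiplier [9]. The admissible parameter depends on the instance. Richardson extrapolation can reduce the bias of regularization [2], but does not in general remove it.

We construct a random monotone map $H$ and a bounded real random variable $\omega$, independent of $\eta$, such that (1.1) has the same state trajectories as

$$
\begin{cases}
\dot x(t)=f(t,x(t))+\mathbb E\big(\omega B(t,x(t),\eta)\,\tilde y(t,\tilde\xi)\big),\\
\tilde y(t,\tilde\xi)\in\mathbf{SOL}\big(K,\ G(t,x(t),\eta)+F(\eta,\cdot)+H(\cdot)\big),\\
x(0)=x_0,\quad t\in[0,T],
\end{cases}\tag{1.2}
$$

where $\tilde\xi=(\eta,\omega,H)$. The construction uses the law of $\zeta$ and does not involve $f$, $B$, $G$ or the values of $F$. It rests on three results.

- If $\zeta$ has a density, $H$ can be strictly monotone with $|\omega|$ arbitrarily close to $1$. The same pair is exact for every continuous $P_0$-function (Theorem 3.5).
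- If $\zeta$ has independent coordinates with bounded densities $\rho_i$ vanishing at infinity, $H$ can be $\varepsilon$-strongly monotone on a given box with side lengths $\ell_i$. The infimum of $\mathbb E|\omega|$ over all such pairs that are exact for every continuous $P_0$-function on the box is (Theorem 3.6)
$$
W_\varepsilon=\prod_{i=1}^m\big(1+2\varepsilon\ell_i\|\rho_i\|_\infty\big).\tag{1.3}
$$
- For the latter noise, compact $K$ and Lipschitz $F$, almost sure uniqueness of the scenario solution can replace the $P_0$ property once $\varepsilon$ exceeds the Lipschitz constant (Theorem 3.8).

The equivalence concerns expectations, not individual scenarios. The mechanism is easiest to see in dimension one.

**Example 1.1.** Let $K=[-1,1]$, $F=0$ and $G=g$, and let $\zeta$ be standard normal with distribution function $\Phi$. Then $y=-\operatorname{sign}(g+\zeta)$, so $\mathcal P(y>s)=\Phi(-g)$ for $|s|<1$. Tikhonov regularization changes this probability to $\Phi(-g-\varepsilon s)$.

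Now fix $\lambda>0$ and let $U$ be uniform on $(0,1)$. Let $H^-(s)$ and $H^+(s)$ be the $U$-quantiles of $\Phi(\cdot-s)$ and of $(\Phi+\lambda\Phi(\cdot-s))/(1+\lambda)$. Both are strictly increasing in $s$. The solutions $y^\pm\in\mathbf{SOL}(K,g+H^\pm)$ exceed $s$ exactly when $H^\pm(s)<-g$. Hence
$$
(1+\lambda)\mathcal P(y^+>s)-\lambda\mathcal P(y^->s)=\Phi(-g)=\mathcal P(y>s).
$$
We shall show that this cancellation survives when a nonlinear operator couples the coordinates.

**Example 1.2.** Let $K$ be the unit disc, and let $F(y)$ be $y$ rotated through the angle $\pi(1-\|y\|)$. This is a Lipschitz bijection of $K$ that fixes the boundary, so $\mathbf{SOL}(K,F+q)$ is a singleton for every $q$. Its Jacobian at the origin is $-I$, so it is not a $P_0$-function. Theorem 3.8 still gives it an exact strongly monotone reformulation.

Several ideas below have precedents. Theorem 3.3 is related to almost everywhere single-valuedness of monotone operators [19], to the geometry of their graphs [1], and to Steiner's formula for convex bodies [16]. Change of variables on the graph of the optimality conditions is used for randomized convex programs in [18]. Sampling a signed mixture one factor at a time is the device of probabilistic error cancellation in quantum computing [17].

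Section 2 contains definitions and auxiliary lemmas. Section 3 constructs the regularization, proves its optimality and applies it to (1.1). Section 4 treats sample average and time-stepping approximations.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for Lebesgue measure, $I$ for the identity and $P_K$ for the projection onto $K$. A map $S$ is $\varepsilon$-strongly monotone if $S-\varepsilon I$ is monotone. It is *separable* if $S(y)=(S_1(y_1),\dots,S_m(y_m))$. Random maps are continuous in $y$ and measurable in the sample. Their solution sets are therefore measurable and have measurable selections where they are nonempty [15, Chapter 14].

**Definition 2.1.** [8] Let $K=\prod_{\nu=1}^NK^\nu$, where each $K^\nu\subseteq\mathbb R^{m_\nu}$ is nonempty, closed and convex. A map $F:K\to\mathbb R^m$ is a *$P_0$-function* if for all $y\ne y'$ in $K$ there is a block $\nu$ with
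$$
y_\nu\ne y'_\nu,\qquad (y_\nu-y'_\nu)^T\big(F_\nu(y)-F_\nu(y')\big)\ge0.
$$
It is a *$P$-function* if the inequality can be made strict. We call $(K,F)$ a *$P_0$-pair* if $F$ is a continuous $P_0$-function on $K$.

The case $N=1$ covers all continuous monotone maps. The requirement $y_\nu\neq y'_\nu$ belongs to the standard definition, although it is not written in [10].

**Lemma 2.2.** [8, Theorem 3.5.15] If $(K,F)$ is a $P_0$-pair and $\tau>0$, then $\mathbf{SOL}(K,F+\tau I)$ is a singleton.

Call $\Gamma\subseteq\mathbb R^m\times\mathbb R^m$ a *$P_0$-set* if, for all $(y,p),(y',p')\in\Gamma$ with $y\ne y'$, some coordinate $i$ satisfies $y_i\ne y_i'$ and $(y_i-y_i')(p_i-p_i')\ge0$. Put
$$
\Gamma(K,F)=\{(y,p):y\in\mathbf{SOL}(K,F-p)\}.
$$

**Lemma 2.3.** If $(K,F)$ is a $P_0$-pair, then $\Gamma(K,F)$ is a closed $P_0$-set. If $F$ is a $P$-function, then $\mathbf{SOL}(K,F-p)$ has at most one element for each $p$.

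*Proof.* Closedness follows from continuity. Since $K$ is a product, the variational inequality holds in each block. Adding the inequalities for $(y,p)$ and $(y',p')$ gives
$$
(y_\nu-y'_\nu)^T(p_\nu-p'_\nu)\ge(y_\nu-y'_\nu)^T\big(F_\nu(y)-F_\nu(y')\big).
$$
Choose $\nu$ as in Definition 2.1. The left side is then a nonnegative sum over the coordinates of that block with $y_i\ne y_i'$, so one of these terms is nonnegative. Taking $p=p'$ proves the second assertion. □

Let $\mathcal M$ be the cone of continuous functions $\mathbb R^2\to\mathbb R$ that are nondecreasing in each variable. A *chain* is a subset of $\mathbb R^2$ that is totally ordered by the coordinatewise order.

**Lemma 2.4.** Let $C$ be a compact chain. Then $\psi\mapsto|\psi(C)|$ is additive and positively homogeneous on $\mathcal M$. Each $\psi\in\mathcal M$ takes at most countably many values more than once on $C$.

*Proof.* Assume $C\neq\emptyset$. The map $(s,p)\mapsto s+p$ is an order-preserving homeomorphism of $C$ onto a compact subset of $\mathbb R$. On this subset $\psi$ is continuous and nondecreasing, which gives the second assertion.

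Let $a\le b$ be the extreme elements of $C$, and let $a_k<b_k$ be the endpoints of its gaps. The set $\psi(C)$ is $[\psi(a),\psi(b)]$ with the disjoint intervals $(\psi(a_k),\psi(b_k))$ removed. Thus
$$
|\psi(C)|=\psi(b)-\psi(a)-\sum_k\big(\psi(b_k)-\psi(a_k)\big),
$$
which is linear in $\psi$. □

**Lemma 2.5.** [14, Theorem 3.5] Let $d_1,\dots,d_v$ be independent centered random elements of a separable Hilbert space, with norms at most $c$. Then, for $r>0$,
$$
\mathcal P\Big\{\max_{j\le v}\Big\|\sum_{l\le j}d_l\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2vc^2}\Big).
$$

**Definition 2.6.** Fix the law of $\zeta$. Let $\omega$ be an integrable real random variable, and let $H$ be a random map whose domain contains $K$. The pair $(\omega,H)$ is *exact for $(K,F)$* if $\mathbf{SOL}(K,F+\zeta)$ and $\mathbf{SOL}(K,F+H)$ almost surely have at most one element each, denoted by $y$ and $\tilde y$, and
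$$
\mathbb E\,\phi(y)=\mathbb E\big(\omega\,\phi(\tilde y)\big)\quad\text{for every bounded Borel function }\phi.\tag{2.1}
$$
The value of $\phi$ is read as zero when the solution set is empty.

**Definition 2.7.** A *solution* of (1.1) consists of an absolutely continuous $x$ with $x(0)=x_0$ and a jointly measurable $y$ such that, for almost every $t$, the inclusion holds almost surely and the differential equation holds. We call $x$ a *trajectory*. The same terms are used for (1.2).

## 3. Exact regularization and existence of solutions

We use one of two conditions on the noise.

$(N_0)$ The vector $\zeta$ has a density, or it has independent coordinates without atoms.

$(N_1)$ The coordinates of $\zeta$ are independent and have bounded densities $\rho_i$, with $\rho_i(z)\to0$ as $|z|\to\infty$.

All data are measurable in $\eta$. The following conditions are needed only from Theorem 3.9 onward. Their constants do not depend on $\eta$.

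$(A_0)$ Each $(K,F(\eta,\cdot))$ is a $P_0$-pair, and $\|y\|\le\kappa(1+\|q\|)$ whenever $y\in\mathbf{SOL}(K,F(\eta,\cdot)+q)$.

$(A_1)$ The set $K$ is compact, $F(\eta,\cdot)$ is $L_F$-Lipschitz, and $F(\eta,\cdot)+LI$ is monotone for some $L\geq0$. For each $(t,x)\in Q$, the variational inequality in (1.1) almost surely has a unique solution.

$(A_2)$ The maps $f,B,G$ are Lipschitz on $Q$ for the distance $|t-t'|+\|x-x'\|$, with constants $L_f,L_B,L_G$. Moreover, $\|B\|\le B_s$ and $\mathbb E\|G(0,x_0,\eta)\|<\infty$.

**Remark 3.1.** The growth bound in $(A_0)$ is automatic for bounded $K$. In $(A_1)$ one may always take $L=L_F$, and $L=0$ for monotone $F$. By Theorem 3.5, the uniqueness required in $(A_1)$ is automatic for $P_0$-functions under $(N_0)$. Every nondegenerate Gaussian noise reduces to $(N_1)$: split off an independent $\mathcal N(0,\sigma^2I)$ summand and put the rest into $G$.

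We begin with a null set lemma.

**Lemma 3.2.** Let $\Gamma$ be a closed $P_0$-set and $J\subseteq\{1,\dots,m\}$. Let $Z_J$ be the set of $z\in\mathbb R^J$ for which there are $(y,p),(y',p')\in\Gamma$ with
$$
y\ne y',\qquad p_J=p'_J=z,\qquad (y_i-y_i')(p_i-p_i')<0\quad\text{for all }i\notin J.\tag{3.1}
$$
Then $Z_\emptyset$ is empty, and $Z_J$ is Lebesgue null for $J\ne\emptyset$.

*Proof.* The first assertion follows from the $P_0$ property. We proceed by induction on the size of $J$.

For a pair satisfying (3.1), the $P_0$ property gives $j\in J$ with $y_j\ne y_j'$, say $y_j>y_j'$. Choose closed balls $V\ni(y,p)$ and $V'\ni(y',p')$, with rational centers and radii, such that $y_j>y_j'$ and the strict inequalities in (3.1) persist on $V\times V'$. The set
$$
E=\{p_J:(y,p)\in\Gamma\cap V\}\cap\{p'_J:(y',p')\in\Gamma\cap V'\}
$$
is compact, and countably many sets of this kind cover $Z_J$.

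Suppose that $z,z'\in E$ differ only in coordinate $j$, with $z_j<z_j'$. Take a point of $\Gamma\cap V$ over $z$ and a point of $\Gamma\cap V'$ over $z'$. For these two points the product in coordinate $j$ is also negative, so $z_{J\setminus\{j\}}\in Z_{J\setminus\{j\}}$. By induction, almost every line in direction $j$ meets $E$ at most once. Fubini's theorem gives $|E|=0$. □

For $\psi=(\psi_1,\dots,\psi_m)\in\mathcal M^m$, write $\psi(y,p)=(\psi_i(y_i,p_i))_{i=1}^m$. The next theorem replaces the multilinearity of a Jacobian determinant in a setting without derivatives.

**Theorem 3.3.** Let $\Gamma$ be a closed $P_0$-set and $\psi\in\mathcal M^m$. Almost every $u\in\mathbb R^m$ has at most one preimage in $\Gamma$ under $\psi$. Let $\mu_\psi$ be the image of Lebesgue measure on $\psi(\Gamma)$ under the resulting inverse map. Then $\mu_\psi$ is a Radon measure on $\Gamma$, and it is additive and positively homogeneous in each $\psi_i$.

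*Proof.* Fix a compact $A\subseteq\Gamma$ and an index $i$, and let $J=\{1,\dots,m\}\setminus\{i\}$. For $z\in\mathbb R^J$ put
$$
A_z=\{(y_i,p_i):(y,p)\in A,\ \psi_j(y_j,p_j)=z_j\text{ for all }j\in J\}.
$$
Replacing $p_j$ by $\psi_j(y_j,p_j)$ for $j\in J$ turns $A$ into another compact $P_0$-set. Indeed, $y_j>y_j'$ and $p_j\ge p_j'$ imply $\psi_j(y_j,p_j)\ge\psi_j(y_j',p_j')$. Lemma 3.2, applied to that set, shows that $A_z$ is a chain for almost every $z$. By Fubini's theorem,
$$
|\psi(A)|=\int_{\mathbb R^J}|\psi_i(A_z)|\,dz.\tag{3.2}
$$
By Lemma 2.4, this is additive and positively homogeneous in $\psi_i$.

Consider the values that $\psi$ takes at two points of $A$ with different $(y_i,p_i)$. They form a $\sigma$-compact set. By Lemma 2.4, its section over almost every $z$ is countable, so it is null. Taking the union over $i$ and over a compact exhaustion of $\Gamma$ shows that the values with two preimages form a Borel null set $E$.

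The inverse map on $\psi(\Gamma)\setminus E$ is Borel, since the preimage of a compact $A$ under it is $\psi(A)\setminus E$. Also $\mu_\psi(A)=|\psi(A)|<\infty$. Radon measures are determined by their values on compact sets, so (3.2) completes the proof. □

We now give the basic construction. Let $\zeta$ have independent coordinates with continuous distribution functions $\Phi_i$. Choose numbers $\lambda_i>0$ and continuous functions $\Psi_i^-(s,z)$ on $\mathbb R^2$. We require that $\Psi_i^-$ be strictly decreasing in $s$ and that each $\Psi_i^-(s,\cdot)$ be a strictly increasing distribution function. The functions
$$
\Psi_i^+(s,z)=\frac{\Phi_i(z)+\lambda_i\Psi_i^-(s,z)}{1+\lambda_i}
$$
have the same properties.

Take independent random variables $U_i$ and $e_i$, where $U_i$ is uniform on $(0,1)$ and $e_i\in\{+1,-1\}$ satisfies $\mathcal P(e_i=-1)=\lambda_i/(1+2\lambda_i)$. Define a separable map $H$ and a weight $\omega$ by
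$$
\Psi_i^{e_i}\big(s,H_i(s)\big)=U_i,\qquad \omega=\prod_{i=1}^m(1+2\lambda_i)e_i.\tag{3.3}
$$
Continuity and strict monotonicity of $\Psi_i^\pm$ show that each $H_i$ is well defined, continuous and strictly increasing on $\mathbb R$.

**Lemma 3.4.** The pair (3.3) is exact for every $P_0$-pair.

*Proof.* Let $\Gamma=\Gamma(K,F)$, and define elements of $\mathcal M$ by
$$
\psi_i^0(s,p)=-\Phi_i(-p),\qquad\psi_i^\pm(s,p)=-\Psi_i^\pm(s,-p).
$$
They satisfy
$$
\psi_i^0+\lambda_i\psi_i^-=(1+\lambda_i)\psi_i^+.\tag{3.4}
$$
For a sign vector $e$, let $\psi^e=(\psi_i^{e_i})_i$.

A point $y$ lies in $\mathbf{SOL}(K,F+H)$ exactly when $(y,-H(y))\in\Gamma$. By (3.3), this means that $\psi^e(y,p)=-U$ for some $p$ with $(y,p)\in\Gamma$. Theorem 3.3 gives almost sure uniqueness and
$$
\mathbb E\big(\phi(\tilde y)\mid e\big)=\int\phi(y)\,d\mu_{\psi^e}.
$$

The variables $\Phi_i(\zeta_i)$ are independent and uniform. Almost surely $\zeta_i$ is the only point at which $\Phi_i$ takes the value $\Phi_i(\zeta_i)$. The same argument therefore gives almost sure uniqueness for $F+\zeta$, together with $\mathbb E\phi(y)=\int\phi(y)\,d\mu_{\psi^0}$.

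Every measure formed from the functions $\psi_i^0,\psi_i^\pm$ has mass at most one, since these functions take values in $[-1,0]$. We may thus apply (3.4) and Theorem 3.3 in one coordinate after another and subtract. The result is
$$
\mu_{\psi^0}=\sum_ec_e\,\mu_{\psi^e},\qquad c_e=\prod_{e_i=1}(1+\lambda_i)\prod_{e_i=-1}(-\lambda_i).\tag{3.5}
$$
The number $c_e$ is the probability of $e$ multiplied by the corresponding value of $\omega$. Hence (3.5) gives (2.1). □

**Theorem 3.5.** Suppose $(N_0)$ holds, and let $W>1$. There is a pair $(\omega,H)$, exact for every $P_0$-pair, such that $|\omega|\le W$ and $H$ is separable with bounded, continuous, strictly increasing components. If $\mathbb E\|\zeta\|<\infty$, it can be chosen with $\mathbb E\sup_y\|H(y)\|<\infty$.

*Proof.* First let the coordinates be independent and without atoms. Take $\Psi_i^-(s,z)=\Pi(z-\arctan s)$, where $\Pi$ is the standard normal distribution function. Choose the $\lambda_i$ so that $\prod_i(1+2\lambda_i)\le W$, and apply Lemma 3.4. A quantile of a mixture lies between the corresponding quantiles of its two components. Therefore
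$$
|H_i(s)|\le|\Phi_i^{-1}(U_i)|+|\Pi^{-1}(U_i)|+\pi/2.\tag{3.6}
$$
Since $\Phi_i^{-1}(U_i)$ has the law of $\zeta_i$, all assertions follow in this case.

Now let $\zeta$ have a density $\rho$. Put $w(z)=1+\|z\|$ if $\mathbb E\|\zeta\|<\infty$, and $w=1$ otherwise. Given $\delta>0$, choose step functions $g_j$ on finitely many boxes with $\int|\rho-g_j|w\le4^{-j}\delta$. Expand $g_1$ and each $g_{j+1}-g_j$ over disjoint boxes. This gives
$$
\rho=\sum_k\alpha_k\rho^{(k)},\qquad \bar\alpha:=\sum_k|\alpha_k|\le1+\delta,\qquad\sum_k|\alpha_k|\int\rho^{(k)}w<\infty,
$$
where each $\rho^{(k)}$ is the uniform density on a box.

The first case provides a pair $(\omega^{(k)},H^{(k)})$ for $\rho^{(k)}$, with $|\omega^{(k)}|\le1+\delta$. Select $k$ independently with probability $|\alpha_k|/\bar\alpha$, and set $H=H^{(k)}$ and $\omega=\bar\alpha\operatorname{sign}(\alpha_k)\omega^{(k)}$. Almost sure uniqueness is inherited from the $\rho^{(k)}$. Identity (2.1) follows by summation, because its left side is linear in $\rho$. Integrability follows from (3.6). Finally, choose $\delta$ with $(1+\delta)^2\le W$. □

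Atoms cannot be allowed. In Example 1.1, an atom of $\zeta$ would make $\mathbb Ey$ jump as a function of $g$, whereas $\mathbb E(\omega\tilde y)$ is continuous in $g$ for strictly increasing $H$.

We next determine the exact cost of strong monotonicity. In (1.3), put $\|\rho_i\|_\infty=\infty$ if $\zeta_i$ has no bounded density.

**Theorem 3.6.** Let $\zeta$ have independent coordinates, let $D$ be a compact box with side lengths $\ell_i>0$, and let $\varepsilon>0$.

(i) Suppose $(N_1)$ holds and $W>W_\varepsilon$. There is a pair $(\omega,H)$, exact for every $P_0$-pair, such that $|\omega|\le W$ and $H$ is separable and $\varepsilon$-strongly monotone on $D$. If $\rho_i(z)=O(z^{-2})$ for all $i$, then $H$ can also be taken Lipschitz with a nonrandom constant $M$.

(ii) Let $H$ be any random $\varepsilon$-strongly monotone map on $D$, separable or not. If $(\omega,H)$ is exact for $(D,\tau I-q)$ for all $\tau>0$ and $q\in\mathbb R^m$, then $\mathbb E|\omega|\ge W_\varepsilon$. In particular, each $\zeta_i$ must have a bounded density.

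*Proof.* (i) Choose $\lambda_i>\varepsilon\ell_i\|\rho_i\|_\infty$ with $\prod_i(1+2\lambda_i)\le W$. We construct $\Psi_i^-$ and drop the index $i$. After a translation, the corresponding side of $D$ is $[-R,R]$, where $\ell=2R$. Write $\bar\rho=\|\rho\|_\infty$, and take a version of $\rho$ with $\rho\le\bar\rho$ everywhere. Fix $\gamma\in(0,1)$ such that
$$
(1-\gamma)^2\lambda\ge\varepsilon\ell\bar\rho .
$$

Let $\varpi$ be the mixture of the uniform density on $[-R-r,R+r]$ and the Cauchy density, with weights $1-\gamma/2$ and $\gamma/2$. Take $r>0$ so small that $\varpi(R+r)\ge(1-\gamma)/\ell$. The density $\varpi$ is bounded, positive, even and nonincreasing on $[0,\infty)$. Let $\Pi$ be its distribution function.

Since $\rho$ vanishes at infinity, there are $0=z_0<z_1<\cdots$ with $z_{k+1}-z_k\ge r\varepsilon/\gamma$ and
$$
\frac{(1-\gamma)\rho(z)}{\ell\bar\rho}\le\varpi\big(R+(k+1)r\big)\quad\text{for }|z|\ge z_k .
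$$
Let $a$ be the odd piecewise linear function with $a(z_k)=kr$. It is an increasing homeomorphism of $\mathbb R$, and
$$
\varepsilon a'\le\gamma,\qquad\varpi\big(R+|a(z)|\big)\ge\frac{(1-\gamma)\rho(z)}{\ell\bar\rho}.
$$

Set $\Psi^-(s,z)=\Pi(a(z)-s)$. Lemma 3.4 gives exactness. Along any line $z=c+\varepsilon s$, for almost every $s\in[-R,R]$,
$$
\frac{d}{ds}\Psi^-=-\varpi(a(z)-s)\big(1-\varepsilon a'(z)\big)\le-\frac{(1-\gamma)^2\rho(z)}{\ell\bar\rho}\le-\frac{\varepsilon\rho(z)}{\lambda}.\tag{3.7}
$$
The derivative of $\Phi$ along this line is $\varepsilon\rho(z)$. Thus both $\Psi^-$ and $\Psi^+$ are nonincreasing along it. For $-R\le s<s'\le R$ we obtain
$$
\Psi^e\big(s',H(s)+\varepsilon(s'-s)\big)\le U=\Psi^e\big(s',H(s')\big).
$$
Hence $H(s')-H(s)\ge\varepsilon(s'-s)$, as required.

If $\rho(z)=O(z^{-2})$, the Cauchy tail of $\varpi$ allows the choice $z_k=krM$ with $M$ large, so that $a(z)=z/M$. Along lines of slope $M$, the function $\Psi^-$ is then constant and $\Psi^+$ is nondecreasing. The same comparison gives $H(s')-H(s)\le M(s'-s)$.

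(ii) Let $g_i$ be the uniform density on a bounded interval, and put $g(z)=\prod_ig_i(z_i)$. Let $\chi(y)=\prod_i\chi_i(y_i)$, where $\chi_i=1$ at the endpoints of the $i$th side of $D$ and $\chi_i=-1$ between them. For a continuous monotone $S:D\to\mathbb R^m$ and $\tau>0$, let $y_\tau(q)$ be the element of $\mathbf{SOL}(D,S+\tau I-q)$. Define
$$
\mathcal J_S(\tau)=\int_{\mathbb R^m}\chi\big(y_\tau(q)\big)\,g\big(q-\tau y_\tau(q)\big)\,dq .
$$
For fixed $\tau$, the integrand is bounded and is supported in a bounded set independent of $S$. Apply (2.1) for each $q$ with $\phi(y)=\chi(y)g(q-\tau y)$, and integrate in $q$. This gives
$$
\mathbb E\,\mathcal J_\zeta(\tau)=\mathbb E\big(\omega\,\mathcal J_H(\tau)\big),\qquad\tau>0.\tag{3.8}
$$

For the constant map $S=\zeta$, the integral splits into coordinates. The two ranges of $q_i$ on which $y_i$ is an endpoint contribute $\int_{-\infty}^{\zeta_i}g_i+\int_{\zeta_i}^\infty g_i=1$. The remaining range has length $\tau\ell_i$, and on it $q_i-\tau y_i=\zeta_i$. Thus
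$$
\mathcal J_\zeta(\tau)=\prod_i\big(1-\tau\ell_ig_i(\zeta_i)\big).\tag{3.9}
$$

For a realization of $H$, apply Theorem 3.3 to $\Gamma(D,H-\varepsilon I)$ with $\psi_i(s,p)=p+ts$, $t\ge0$. By multilinearity the resulting measure is $\mu^t=\sum_{k=0}^mt^k\mu_k$, where the $\mu_k$ are nonnegative measures independent of $t$. Now $y=y_\tau(q)$ means that $q=p+(\tau+\varepsilon)y$ for a point $(y,p)$ of this set. Therefore
$$
\mathcal J_H(\tau)=\sum_{k=0}^m(\tau+\varepsilon)^k\int\chi(y)\,g(p+\varepsilon y)\,d\mu_k .
$$
This is a polynomial in $\tau$. Its value at $\tau=-2\varepsilon$ satisfies
$$
|\mathcal J_H(-2\varepsilon)|\le\sum_{k=0}^m\varepsilon^k\int g(p+\varepsilon y)\,d\mu_k=\int g(p+\varepsilon y)\,d\mu^\varepsilon\le\int g(q)\,dq=1.
$$

Both polynomials in (3.8) have degree at most $m$. Lagrange interpolation at $m+1$ positive nodes extends (3.8) to $\tau=-2\varepsilon$. By (3.9) and independence,
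$$
\prod_i\big(1+2\varepsilon\ell_i\,\mathbb Eg_i(\zeta_i)\big)\le\mathbb E|\omega|.
$$
The supremum of $\mathbb Eg_i(\zeta_i)$ over all intervals is $\|\rho_i\|_\infty$, which proves (ii). □

Taking $\phi=1$ in (ii) gives $\mathbb E\omega=1<W_\varepsilon$, so negative weights are unavoidable. For fixed side lengths and identically distributed coordinates, the weight can stay bounded as $m\to\infty$ exactly when $\varepsilon=O(1/m)$.

**Example 3.7.** Let $\zeta\sim\mathcal N(0,\sigma^2I)$ and $D=[-R,R]^m$. Let $\Pi$ have density $\varpi(z)=\exp(-|z|/\sigma)/(2\sigma)$, and take
$$
\Psi_i^-(s,z)=\Pi(z-Ms),\qquad M=\frac\sigma R,\qquad\varepsilon=\frac{M}{20m},\qquad\lambda_i=\frac1{5m}.
$$
We have $\rho_i\le\frac43\varpi$, and $\varpi(z-Ms)\ge\exp(-1)\varpi(z)$ for $|s|\le R$. Hence $\lambda_i(M-\varepsilon)\varpi(z-Ms)\ge\varepsilon\rho_i(z)$, which is the conclusion of (3.7). All slopes of $H_i$ on $[-R,R]$ lie between $\sigma/(20mR)$ and $\sigma/R$, and $|\omega|\le\exp(2/5)<3/2$.

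For Lipschitz operators we can dispense with the $P_0$ property.

**Theorem 3.8.** Suppose $(N_1)$ holds, and let $(\omega,H)$ be the pair constructed in Theorem 3.6(i). Let $K\subseteq D$ be nonempty, closed and convex. Let $F$ be Lipschitz on $K$, with $F+LI$ monotone for some $L<\varepsilon$. If $\mathbf{SOL}(K,F+\zeta)$ is almost surely a singleton, then $(\omega,H)$ is exact for $(K,F)$.

*Proof.* The Lipschitz map
$$
w\mapsto\big(P_Kw,\ F(P_Kw)+w-P_Kw\big)
$$
is a bijection of $\mathbb R^m$ onto $\Gamma(K,F)$, with inverse $(y,p)\mapsto y+p-F(y)$. Compose it with the maps $\psi^0,\psi^e$ from the proof of Lemma 3.4, and call the results $\Theta^0,\Theta^e$. They are Lipschitz, because $\Phi_i$, $\Pi$ and $a$ are Lipschitz. By (3.4) and linearity of the determinant in each row,
$$
\det\nabla\Theta^0=\sum_ec_e\det\nabla\Theta^e\quad\text{almost everywhere}.\tag{3.10}
$$

Let $\Theta$ be any one of these maps. As in Lemma 3.4, preimages under $\Theta$ correspond to solutions of a variational inequality. Thus almost every $u\in(-1,0)^m$ has exactly one preimage. This holds for $\Theta^0$ by hypothesis, and for $\Theta^e$ because $F+H$ is strongly monotone. The area formula [7, Chapter 3] gives
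$$
\int_{\mathbb R^m}\phi(P_Kw)\,|\det\nabla\Theta(w)|\,dw=\int_{(-1,0)^m}\phi\big(P_K\Theta^{-1}(u)\big)\,du .
$$
The right side is $\mathbb E\phi(y)$ for $\Theta^0$, and $\mathbb E(\phi(\tilde y)\mid e)$ for $\Theta^e$. In view of (3.10), it remains to prove that $\det\nabla\Theta\ge0$ almost everywhere.

By the area formula, the determinant vanishes almost everywhere on the preimage of a null set. It therefore suffices to consider a point $w_0$ at which $\Theta$ has an invertible derivative and which is the only preimage of some $u\in(-1,0)^m$. On any large cube, the Brouwer degree of $\Theta$ at $u$ is then $\operatorname{sign}\det\nabla\Theta(w_0)$.

Since $K$ is compact, $\Theta_i(w)$ tends to $0$ as $w_i\to+\infty$ and to $-1$ as $w_i\to-\infty$, uniformly in the other coordinates. Hence $\pm(\Theta_i-u_i)>0$ on the faces $w_i=\pm r$ of $[-r,r]^m$ when $r$ is large. The linear homotopy from $\Theta-u$ to the identity has no zero on the boundary. The degree is therefore $1$, and $\det\nabla\Theta(w_0)>0$. □

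We can now return to the dynamic problem. From here on, $(\omega,H)$ is taken independent of $\eta$. For compact $K$ we write $R_K=\max_{y\in K}\|y\|$.

**Theorem 3.9.** Suppose $(A_2)$ holds.

(i) Assume $(A_0)$, $(N_0)$ and $\mathbb E\|\zeta\|<\infty$, and take $(\omega,H)$ from Theorem 3.5. Then $F(\eta,\cdot)+H$ is a $P$-function, and (1.1) and (1.2) have the same trajectories. At least one trajectory exists on $[0,T]$, and all are of class $C^1$.

(ii) Assume $(A_1)$ and $(N_1)$, and take $(\omega,H)$ from Theorem 3.6(i), with $D\supseteq K$ and $\varepsilon>L$. Then $F(\eta,\cdot)+H$ is $(\varepsilon-L)$-strongly monotone on $K$. Systems (1.1) and (1.2) have the same unique trajectory $x^*$, which is of class $C^1$.

*Proof.* (i) The $P$ property follows from Definition 2.1, since every $H_i$ is strictly increasing. Fix $(t,x,\eta)$, and let $S$ be either the constant map $\zeta$ or the map $H$. By Lemma 2.2 there is $y_\tau\in\mathbf{SOL}(K,G+F+S+\tau I)$ for every $\tau>0$. By $(A_0)$,
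$$
\|y_\tau\|\le\kappa\big(1+\|G\|+\sup\|S\|+\tau\|y_\tau\|\big).
$$
So $y_\tau$ is bounded as $\tau\downarrow0$, and any cluster point lies in $\mathbf{SOL}(K,G+F+S)$. Every element of this set obeys the integrable bound
$$
\|y\|\le\kappa\big(1+\|G(t,x,\eta)\|+\sup\|S\|\big).\tag{3.11}
$$

Let $y(t,x,\xi)$ be a jointly measurable selection for $S=\zeta$. For each $(t,x)$, it is almost surely the only solution. Let $\tilde y(t,x,\tilde\xi)$ be the solution for $S=H$, which is unique by Lemma 2.3.

For fixed $(t,x,\eta)$, apply (2.1) to the pair $(K,G+F)$ and to truncations of the coordinate functions. Remove the truncations using (3.11), multiply by $B$, and integrate in $\eta$. We obtain
$$
b(t,x):=f(t,x)+\mathbb E\big(B\,y(t,x,\xi)\big)=f(t,x)+\mathbb E\big(\omega B\,\tilde y(t,x,\tilde\xi)\big).\tag{3.12}
$$
The trajectories of both systems are therefore the solutions of $\dot x=b(t,x)$, $x(0)=x_0$.

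The map $\tilde y(\cdot,\cdot,\tilde\xi)$ is locally bounded and has a closed graph, so it is continuous. By (3.11) and dominated convergence, $b$ is continuous and has linear growth in $x$. Peano's theorem and Gronwall's inequality complete the proof of (i).

(ii) Strong monotonicity is immediate. Both scenario problems are solvable, since $K$ is compact. For fixed $(t,x)$, Fubini's theorem shows that Theorem 3.8 applies to $(K,G+F)$ for almost every $\eta$. This gives (3.12) again.

Adding the variational inequalities for two values $G$ and $G'$ gives $\|\tilde y-\tilde y'\|\le\|G-G'\|/(\varepsilon-L)$. Hence every sample of the vector field
$$
\beta(t,x,\tilde\xi)=f(t,x)+\omega B(t,x,\eta)\,\tilde y(t,x,\tilde\xi)
$$
is Lipschitz on $Q$ with constant
$$
\Lambda=L_f+W\Big(R_KL_B+\frac{B_sL_G}{\varepsilon-L}\Big).\tag{3.13}
$$
The same holds for $b=\mathbb E\beta$, and the Picard–Lindelöf theorem applies. □

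## 4. Discrete approximation

Throughout this section the hypotheses of Theorem 3.9(ii) are in force. The field $\beta$ is an unbiased sample of $b$ and is Lipschitz in every scenario, even when the scenario solutions of (1.1) are discontinuous. Standard arguments now give error bounds that contain no regularization error. Put
$$
C_0=2WB_sR_K,\qquad C_1=C_0T\exp(\Lambda T).
$$
Then $\|\beta-b\|\le C_0$. We assume $C_0>0$, since otherwise the dynamics does not involve $y$.

### 4.1. Convergence of the sample average approximation

Let $\tilde\xi_1,\dots,\tilde\xi_v$ be independent copies of $\tilde\xi$. The sample average approximation of (1.2) is
$$
\dot x^v(t)=\frac1v\sum_{l=1}^v\beta\big(t,x^v(t),\tilde\xi_l\big),\qquad x^v(0)=x_0.\tag{4.1}
$$

**Theorem 4.1.** Under the hypotheses of Theorem 3.9(ii), problem (4.1) has a unique $C^1$ solution for every sample. For all $\delta>0$,
$$
\mathcal P\Big\{\max_{t\in[0,T]}\|x^v(t)-x^*(t)\|\ge\delta\Big\}\le2\exp\Big(-\frac{v\delta^2}{2C_1^2}\Big).
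$$

*Proof.* Existence and uniqueness follow from (3.13). The functions
$$
d_l(t)=\beta(t,x^*(t),\tilde\xi_l)-b(t,x^*(t))
$$
are independent elements of $L^2([0,T];\mathbb R^n)$ with norms at most $C_0\sqrt T$. They are centered by (3.12). Subtracting the two integral equations gives
$$
\|x^v(t)-x^*(t)\|\le\Lambda\int_0^t\|x^v(s)-x^*(s)\|\,ds+\frac{\sqrt T}{v}\Big\|\sum_ld_l\Big\|_{L^2}.
$$
Apply Gronwall's inequality, and then Lemma 2.5 with $r=v\delta\exp(-\Lambda T)/\sqrt T$. □

### 4.2. Convergence of the time-stepping approximation

Assume in addition that $\rho_i(z)=O(z^{-2})$, and take $H$ to be $M$-Lipschitz as in Theorem 3.6(i). Put
$$
\tau=\frac{\varepsilon-L}{(L_F+M)^2},\qquad\theta=\Big(1-\frac{(\varepsilon-L)^2}{(L_F+M)^2}\Big)^{1/2}<1.
$$
Expanding the square and using strong monotonicity shows that
$$
y\mapsto P_K\big[y-\tau\big(G(t,x,\eta)+F(\eta,y)+H(y)\big)\big]\tag{4.2}
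$$
is a $\theta$-contraction of $K$. Its fixed point is $\tilde y(t,x,\tilde\xi)$. Thus the projection iteration used in [10] converges for the reformulated problem, even if $F$ is not monotone.

Let $h=T/v$ and $t_j=jh$, and use one independent sample $\tilde\xi_j=(\eta_j,\omega_j,H^{(j)})$ at each step. Starting from $x_0$, compute
$$
x_{j+1}=x_j+h\big[f(t_j,x_j)+\omega_jB(t_j,x_j,\eta_j)\,\hat y_j\big],\qquad j=0,\dots,v-1.\tag{4.3}
$$
Here $\hat y_j$ is the result of $k$ iterations of (4.2) at $(t_j,x_j,\tilde\xi_j)$, started at a given point of $K$.

**Theorem 4.2.** Suppose that the hypotheses of Theorem 3.9(ii) hold, that $\rho_i(z)=O(z^{-2})$ for all $i$, and that $H$ is chosen $M$-Lipschitz. Let $V=\max_t\|\dot x^*(t)\|$ and $C_2=\frac12\Lambda T(1+V)\exp(\Lambda T)$. Then, for all $\delta>0$,
$$
\mathcal P\Big\{\max_{j\le v}\|x_j-x^*(t_j)\|\ge\delta+C_1\theta^k+C_2h\Big\}\le2\exp\Big(-\frac{v\delta^2}{2C_1^2}\Big).
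$$
In particular, for fixed data and a fixed confidence level, accuracy $\delta$ is reached with $O(\delta^{-2}\log(1/\delta))$ evaluations of $F$, $H$ and $P_K$.

*Proof.* Put $\Delta_j=x_j-x^*(t_j)$ and $d_j=\beta(t_j,x^*(t_j),\tilde\xi_j)-b(t_j,x^*(t_j))$. The error of the inner iteration is at most $2R_K\theta^k$, and $\dot x^*$ is Lipschitz with constant $\Lambda(1+V)$. Hence
$$
\Delta_{j+1}=\Delta_j+h\big[\beta(t_j,x_j,\tilde\xi_j)-\beta(t_j,x^*(t_j),\tilde\xi_j)\big]+hd_j+r_j,
$$
where $\|r_j\|\le hC_0\theta^k+\frac12\Lambda(1+V)h^2$. Summation and the discrete Gronwall inequality give
$$
\max_{j\le v}\|\Delta_j\|\le h\exp(\Lambda T)\max_{j\le v}\Big\|\sum_{l<j}d_l\Big\|+C_1\theta^k+C_2h .
$$
The $d_j$ are independent, centered and bounded by $C_0$. Lemma 2.5, with $r=\delta\exp(-\Lambda T)/h$, proves the probability bound. For the last assertion, take $v$ of order $\delta^{-2}$ and $k$ of order $\log(1/\delta)$. □

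**Remark 4.3.** The constants depend on $W$ and $\varepsilon-L$. For monotone $F$ and Gaussian noise, Example 3.7 gives $W\le3/2$ and a scenario condition number at most $20m(1+RL_F/\sigma)$. For nonmonotone $F$, the requirement $\varepsilon>L$ can make $W$ exponential in $m$. Theorem 3.6(ii) shows that no $\varepsilon$-strongly monotone regularization that is exact for all $P_0$-pairs avoids this cost. It does not exclude cheaper constructions tailored to a single operator.

## References

[1] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$,* Math. Z. **230** (2), 259-316, 1999.

[2] F. Bach, *On the effectiveness of Richardson extrapolation in machine learning,* arXiv:2002.02835, 2020.

[3] X. Chen, J. Guo and S. Lee, *Discrete approximation of differential two-stage stochastic linear complementarity problems,* arXiv:2611.16501, 2026.

[4] X. Chen, J. Guo and G. Wang, *Differential stochastic variational inequalities with parametric optimization,* arXiv:2508.15241, 2025.

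[5] X. Chen and J. Shen, *Dynamic stochastic variational inequalities and convergence of discrete approximation,* SIAM J. Optim. **32** (4), 2909-2937, 2022.

[6] X. Chen and Z. Wang, *Convergence of regularized time-stepping methods for differential variational inequalities,* SIAM J. Optim. **23** (3), 1647-1671, 2013.

[7] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions,* CRC Press, Boca Raton, 1992.

[8] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems,* Springer, New York, 2003.

[9] M.P. Friedlander and P. Tseng, *Exact regularization of convex programs,* SIAM J. Optim. **18** (4), 1326-1350, 2007.

[10] F. Guan, V.T. Nguyen and Z. Peng, *Existence and convergence for stochastic differential variational inequalities,* Hacet. J. Math. Stat. **52** (6), 1461-1479, 2023.

[11] J. Luo, X. Wang and Y. Zhao, *Convergence of discrete approximation for differential linear stochastic complementarity systems,* Numer. Algorithms **87** (1), 223-262, 2021.

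[12] O.L. Mangasarian and R.R. Meyer, *Nonlinear perturbation of linear programs,* SIAM J. Control Optim. **17** (6), 745-752, 1979.

[13] J.S. Pang and D.E. Stewart, *Differential variational inequalities,* Math. Program. **113** (2), 345-424, 2008.

[14] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces,* Ann. Probab. **22** (4), 1679-1706, 1994.

[15] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis,* Springer, Berlin, 1998.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory,* 2nd ed., Cambridge University Press, Cambridge, 2014.

[17] K. Temme, S. Bravyi and J.M. Gambetta, *Error mitigation for short-depth quantum circuits,* Phys. Rev. Lett. **119**, 180509, 2017.

[18] X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi and J. Taylor, *Selective sampling after solving a convex problem,* arXiv:1609.05609, 2016.

[19] E.H. Zarantonello, *Dense single-valuedness of monotone operators,* Israel J. Math. **15**, 158-166, 1973.
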